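# ALGORITHMIC COLLUSION IN LARGE MARKETS: EXPONENTIALLY SLOW COMPETITION WHEN UNDERCUTTING PAYS LITTLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Demand noise, randomized experiments, diverse algorithms and numerous sellers are each thought to protect against collusion by bandit pricing algorithms. We show that prices can remain supra-competitive for an exponentially long time with all four in place. We study large markets in which the effect of a firm's own price on its profit is at most a small fraction $\kappa$ of the effect of the market price. Linear demand has this property when firms test a narrow range of prices beginning at the competitive price. Firms start together, treat a fixed number of evenly spaced prices symmetrically, and face Gaussian profit shocks of any fixed size. Their algorithms avoid prices that their full history shows to be worse than average, as do UCB without arm elimination, Gaussian Thompson sampling and $\varepsilon$-greedy with suitably decaying exploration. As $\kappa\to0$, with probability tending to one, the average price needs at least $\exp\{(\pi/2-o(1))/\sqrt\kappa\}$ periods to fall from the middle of the range to the bottom. The constant $\pi/2$ is optimal for this class of algorithms.

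## 1. Introduction

Competition policy relies on numbers. An authority that worries about two sellers of a product rarely worries about two hundred, because each of the two hundred gains by undercutting and none can be singled out for punishment. This reasoning assumes that sellers discover the gain. On an online marketplace the discovery is often left to a bandit algorithm, which compares the average profits that different prices have earned and ignores what rivals were charging at the time.

Hansen, Misra and Pai (2021) showed that this comparison can fail. Independent Upper Confidence Bound (UCB) algorithms may run correlated experiments, so that each credits its own high price with the benefit of its rival's. Their theorem has two identical firms, two prices and no noise. They ask how much noise breaks the result, and which properties of an algorithm sustain it.

Later work suggests that the channel is fragile. Douglas, Provost and Sundararajan (2026) extend the theorem to symmetric deterministic algorithms, and show that a broad class of persistently random algorithms competes in the limit. In the experiments of Bichler, Durmann and Oberlechner (2026), high prices fade when sellers use different algorithms or become more numerous.

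In this paper we ask how long competition takes to arrive. The answer depends on a number $\kappa$, which bounds the effect of a firm's own price on its profit relative to the effect of the market price. If $N$ firms with linear demand test a range of width $w$ above the competitive price, then $\kappa$ is of order $w+1/N$. The reason is familiar from Akerlof and Yellen (1985): near an optimum, a firm's own price has a second-order effect on its profit, while its rivals' prices have a first-order effect.

We show that, as $\kappa\to0$, the average markup over the first $t$ periods is at least
$$\frac w2\Big(1-\sin(\sqrt\kappa\,\ln t)\Big)-o(w)\qquad\text{whenever }\sqrt\kappa\ln t\le\frac\pi2 .$$
This holds at every fixed level of Gaussian noise, for firms that start together and use any mixture of standard algorithms. The guarantee becomes stronger as firms are added.

Apart from an unbiased start, one property of the algorithms is responsible: a firm avoids any price that its history shows to be worse than average. Firms with this property can keep cutting prices only while the market price has a very small variance over their sample. A market price with a small variance cannot fall quickly. No synchronization of experiments is assumed, and the bound holds however the firms' prices become correlated.

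Several ingredients have precedents. The omitted-variable channel is that of Hansen et al. (2021) and Cooper, Homem-de-Mello and Kleywegt (2015). Douglas et al. (2026) relate the ranking of sample means to the covariance of actions, and Light and Wang (2026) relate correlated experiments to conjectural variations. For Q-learning, Banchio and Mantegazza (2023) study paths on which the estimated values of two actions remain equal, and Lambin (2024) stresses estimates inherited from simultaneous experimentation. For least-squares pricing, Baek, Farias and Wu (2026) show that a common price movement creates correlation after independent experiments. Wu and Zeevi (2026, Theorem 3) show that a sufficiently small empirical variance forces average prices to converge. Our Lemma 2 uses the same link between variance and movement.

Slow convergence is also known in other settings. Xu and Zhao (2024) find that memoryless Q-learning reaches equilibrium more slowly when deviations gain little. Wu, Xu and Yao (2021) prove exponential lower bounds for no-regret algorithms in games that require many rounds of dominance elimination. Our bound applies even when the low price is strictly dominant, so that no-regret algorithms are fast. To our knowledge it is the first bound of this kind for sample-mean bandit algorithms as a class, and the first proof that they sustain supra-competitive prices for exponentially long in large, noisy markets.

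Section 2 describes the algorithms. Section 3 states the result for linear demand. Section 4 gives the general theorem, explains it, and shows that its constant is optimal. Section 5 discusses detection and Section 6 concludes. Proofs are in the appendix.

## 2. Competitive Bandits Setup

There are $N$ firms. Firm $i$ has at most $K$ prices, which we rescale to a set $A_i\subset[0,1]$. In period $t$ it charges $a_{i,t}\in A_i$ and observes only its own profit
$$y_{i,t}=u_i(a_{1,t},\dots,a_{N,t})+\epsilon_{i,t},$$
where $\epsilon_{i,t}$ is a shock drawn after prices are set.

After $t$ periods, let $n_{i,t}(a)$ be the number of times the firm has charged $a$, and $\bar y_{i,t}(a)$ its mean profit in those periods. Let $\bar y_{i,t}$ be its mean profit over all $t$ periods. More generally, a bar with subscript $t$ denotes an average over periods $1,\dots,t$.

Fix a constant $c$. We call an algorithm *standard* if it first tries every price once in random order, and then follows one of the rules below, breaking ties at random. Here $n$ and $\bar y(a)$ are the current count and mean of price $a$.

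1. *Index rule.* Maximize $\bar y(a)$ plus a bonus in $[0,\sqrt{c\ln t/n}]$, computed in the same way for every price.
2. *Gaussian Thompson sampling.* Maximize $\bar y(a)+Z_a\sqrt{c'/n}$, where $c'\le c$ and the $Z_a$ are fresh standard normal draws.
3. *Decaying $\varepsilon$-greedy.* With probability $\varepsilon_t\le c/\sqrt t$ choose a uniformly random price. Otherwise maximize $\bar y(a)$.

The first rule includes the greedy algorithm, UCB1 and UCB-tuned (Auer et al., 2002a). It does not include the permanent elimination of arms that Hansen et al. (2021) add in their simulations. Firms randomize independently and may use different rules.

## 3. Results for Linear Demand

### 3.1. *Market settings*

We use the $N$-firm version of the demand system of Hansen et al. (2021). Costs are zero, and firm $i$ has expected demand
$$\alpha-\beta p_i+\frac{\gamma}{N-1}\sum_{j\ne i}p_j,\qquad \alpha>0,\quad\beta>\gamma>0 .$$
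The competitive price is $p^*=\alpha/(2\beta-\gamma)$. Each firm chooses among $K\ge2$ evenly spaced prices from $p^*$ to $p^*+w$. Profit shocks are independent $\mathcal N(0,\sigma^2)$. Let $\bar p_t$ be the average price over all firms and the first $t$ periods, and put
$$\kappa=\frac1N+\frac{\beta+\gamma^2/(4\beta)}{\gamma p^*}\,w. \tag{1}$$

### 3.2. *Main results*

**THEOREM 1.** *Fix $\alpha,\beta,\gamma,K,c$ and any $\sigma>0$, and let every firm use a standard algorithm. Let $N\to\infty$ and $w\to0$, at any relative rates. Then for every $\eta>0$, with probability tending to one,*
$$\frac{\bar p_t-p^*}{w}\ \ge\ \frac{1-\sin(\sqrt\kappa\ln t)}2-\eta\qquad\text{for all }1\le t\le e^{\pi/(2\sqrt\kappa)} .$$

The proof is in appendix section A.2.

Thus half of the initial markup survives for $e^{\pi/(6\sqrt\kappa)}$ periods. This is not an artifact of averaging over early prices, since dropping the first $\eta t$ periods changes the left side by at most $\eta$. The firms benefit as well. By equation (7) below, each firm's average expected profit exceeds its Nash profit by $\gamma p^*(\bar p_t-p^*)+o(w)$.

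The delay is not caused by a shortage of data. Write $p_i=p^*+wa_i$, let $X$ be the mean of the $a_i$, and let $X_{-i}$ be the mean over $i$'s rivals. Switching to $p^*$ would gain firm $i$ the amount $w^2a_i(\beta a_i-\gamma X_{-i})$. Averaged over firms, this is at least $(\beta-\gamma)w^2X^2$.

Now suppose each firm's expected regret against any fixed price were $O(t^{1-\nu})$ for some $\nu>0$, whatever its rivals do. Adversarial bandit algorithms give guarantees of this kind (Auer et al., 2002b). Then $E[\bar X_t^2]=O(t^{-\nu}/w^2)$, and the markup disappears in time polynomial in $1/w$. With $N\ge1/w$, standard algorithms need time exponential in $w^{-1/2}$.

## 4. Theoretical Foundations

We now separate the features that matter from those of the example. Consider a sequence of markets along which $\kappa\to0$, with $1/N\le\kappa$ and $K\le1/\kappa$. A constant $L\ge1$ is fixed, and everything else may vary.

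**(M1)** Expected profits have the form
$$u_i(a)=c_i+g_i\big(X(a)+r_i(a)\big),\qquad X(a)=\sum_j\omega_ja_j,\qquad 0\le r_i(a)\le\kappa .$$
The weights $\omega_j\in[0,L/N]$ sum to one, and $0<g\le g_i\le Lg$. A change in one firm's price changes any other firm's expected profit by at most $Lg/N$.

**(M2)** The shock vectors are i.i.d. $\mathcal N(0,\Sigma)$ over time, with $\Sigma\succeq\sigma^2I$, $\sigma>0$ and $\Sigma_{ii}\le L\sigma^2$.

Firms may be asymmetric, and their shocks may have a common component. We call $X_t=X(a_{1,t},\dots,a_{N,t})$ the market price.

Condition (M1) does not require prices to be close together. Take any two-price prisoner's dilemma with payoffs $u_{LH}>u_{HH}>u_{LL}>u_{HL}$, where the first subscript is the firm's own price. Let each firm earn its average payoff against the other $N-1$. Then (M1) holds with
$$\kappa=\frac1N+\frac{\max\{u_{LH}-u_{HH},\ u_{LL}-u_{HL}\}}{u_{LH}-u_{LL}}. \tag{2}$$

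We use two properties of algorithms. Let $T=e^{4/\sqrt\kappa}$, and choose a tolerance $\lambda\ge4L\ln T$. Period $t+1$ is *regular* for firm $i$ if the price $a$ that it charges is untried or satisfies
$$\bar y_{i,t}(a)+\sigma\sqrt{\lambda/n_{i,t}(a)}\ \ge\ \bar y_{i,t}.$$

A firm is **trusting** if, with probability at least $1-\kappa^2$, for every $t\le T$ at most $\sqrt{\lambda t}$ of its first $t$ periods are irregular. Such a firm believes its data when they say that a price is significantly worse than average. Its choice among the other prices is unrestricted.

The firms are **anonymous** if each algorithm works with numbered arms, and prices are assigned to arms by uniformly random permutations, drawn independently across firms and hidden from the algorithms. This excludes a firm that knows the right price in advance.

For $x\in[0,1]$, define
$$\Psi_t(x)=\sin^2\Big(\max\big\{0,\ \arcsin\sqrt x-\tfrac12\sqrt\kappa\ln t\big\}\Big).$$

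**THEOREM 2.** *Suppose (M1) and (M2) hold and every firm is trusting. Put $t_0=(1+\sigma/g)^2K\lambda$. In each of the following cases, for every $\eta>0$,*
$$\Pr\big(\bar X_t\ge\Psi_t(x)-\eta\ \text{ for all }t\ge1\big)\to1 .$$

*(1) The initial history is unrestricted, and $x=\min_{t\le t_1}\bar X_t$ for a deterministic date $t_1$ with $t_1/t_0\to\infty$.*

*(2) The firms are anonymous,*
$$(1+g/\sigma)^2K\lambda\,(\kappa^2+1/N)\to0, \tag{3}$$
*and $x=\mu:=\sum_i\omega_i\mu_i$, where $\mu_i$ is the mean of the set $A_i$.*

The proof is in appendix section A.1.

With $K$ and $\sigma$ fixed, standard algorithms are anonymous and trusting with $\lambda=O(\kappa^{-1/2})$. If $g$ is also bounded, (3) holds automatically.

To see the mechanism, suppose there are two prices and profit is $X-\kappa a_i$. Let $q_i$ be the fraction of periods in which firm $i$ has charged the high price. While profits are falling, charging a price drags its sample mean down. A trusting firm therefore moves back and forth between its prices, keeping their sample means equal.

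The high price really earns $\kappa$ less. Its sample mean can match that of the low price only because it was charged when the market price was slightly higher. Precisely, equal means require $\operatorname{Cov}(a_i,X)=\kappa q_i(1-q_i)$, where the covariance is taken over the firm's history. Averaging over firms turns this covariance into a variance:
$$\operatorname{Var}(X)\le\kappa\bar X(1-\bar X).$$

A series with variance $V$ can move its running mean by only about $\sqrt V$ per unit of $\ln t$. The fastest possible decline thus solves
$$\frac{d\bar X}{d\ln t}=-\sqrt{\kappa\bar X(1-\bar X)},$$
whose solution is $\Psi_t$. In economic terms, a faster decline would teach each firm that price cuts lose money, and it would stop cutting. The proof shows that noise, oscillations and spells of rising profit offer no way around this constraint.

The constant in the exponent cannot be improved.

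**THEOREM 3.** *For every $\theta\in(0,\pi/2)$ there is a sequence of two-price markets and algorithms, satisfying the assumptions of Theorem 2(2) with $\mu=1/2$, for which*
$$\max_{t\le e^{\theta/\sqrt\kappa}}\big|\bar X_t-\Psi_t(1/2)\big|\to0\quad\text{in probability.}$$

The proof is in appendix section A.3. Its algorithms are tailored to the market. We do not claim that UCB or Thompson sampling attains the bound; they may be slower still.

Two further consequences of Theorem 2 concern policy.

*Former cartels.* Suppose all firms charge the top price $a=1$ for $t_1$ periods, with $t_1/t_0\to\infty$, and then hand their data to trusting algorithms. The cartel periods are all regular, so part (1) applies with $x=1$. The average market price stays above $\cos^2(\frac12\sqrt\kappa\ln t)-o(1)$ until $t=e^{\pi/\sqrt\kappa}$.

*Seasonal restarts.* Suppose the firms in part (2) restart from scratch every $\tau$ periods on a common calendar. Seasons are then i.i.d., so the long-run average market price is almost surely at least $\Psi_\tau(\mu)-o(1)$. Unless seasons are exponentially long, the delay becomes a permanent markup.

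## 5. Empirical Relevance

Hansen et al. (2021) look for their mechanism in high correlations between sellers' prices. The delay studied here can occur without them. By Lemma 1 below, at the dates when average prices are reaching new lows, and once enough data have accumulated, the average covariance between firms' rescaled prices is at most about $\kappa/4$. In the markets of Theorem 3, firms draw their prices independently in every period. A screen for parallel pricing would miss them.

An audit of a firm's pooled data could also miss the problem, because its high and low prices have earned statistically indistinguishable profits. The bias comes from comparing prices charged at different dates. This suggests auditing with randomized comparisons made within short windows of time. We have not tested these implications on data.

## 6. Conclusion

A seller that ignores its rivals also ignores the fact that the market is changing while it learns. We have shown that this is enough to delay competition exponentially in a large market where undercutting pays little relative to the common gain from high prices. In this regime no fixed amount of Gaussian noise removes the delay. Neither does adding firms or mixing standard algorithms. Guarantees against arbitrary rival behavior do remove it in the linear market.

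Several questions remain. Our results are asymptotic in $\kappa$, so they do not cover duopolies or the wide price grid simulated by Hansen et al. (2021). They do not cover algorithms that eliminate prices permanently or discount old data, or markets where firms adopt algorithms at widely separated dates. It would be useful to know whether standard algorithms on a wide, fine grid slow down in the same way as they approach the competitive price.

## References

Akerlof, G. A. and J. L. Yellen (1985): "Can Small Deviations from Rationality Make Significant Differences to Economic Equilibria?" *American Economic Review*, 75, 708–720.

Auer, P., N. Cesa-Bianchi, and P. Fischer (2002a): "Finite-time Analysis of the Multiarmed Bandit Problem," *Machine Learning*, 47, 235–256.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002b): "The Nonstochastic Multiarmed Bandit Problem," *SIAM Journal on Computing*, 32, 48–77.

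Baek, J., V. F. Farias, and F. Wu (2026): "Misspecified Estimate-then-Optimize Leads to Supra-Competitive Prices," arXiv:2605.16064.

Banchio, M. and G. Mantegazza (2023): "Artificial Intelligence and Spontaneous Collusion," working paper.

Bichler, M., J. Durmann, and M. Oberlechner (2026): "Online Optimization Algorithms in Repeated Price Competition: Equilibrium Learning and Algorithmic Collusion," arXiv:2412.15707.

Cooper, W. L., T. Homem-de-Mello, and A. J. Kleywegt (2015): "Learning and Pricing with Models That Do Not Explicitly Incorporate Competition," *Operations Research*, 63, 86–103.

Douglas, C., F. Provost, and A. Sundararajan (2026): "The Illusion of Collusion," arXiv:2411.16574.

Hansen, K. T., K. Misra, and M. M. Pai (2021): "Algorithmic Collusion: Supra-competitive Prices via Independent Algorithms," *Marketing Science*, 40, 1–12.

Lambin, X. (2024): "Less than Meets the Eye: Simultaneous Experiments as a Source of Algorithmic Seeming Collusion," working paper.

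Light, B. and W. Wang (2026): "Conjectural Variations in Competitive Dynamic Pricing: A Learning Foundation via Experimentation Design and Feedback Structure," arXiv:2602.12888.

Wu, J., H. Xu, and F. Yao (2021): "Uncoupled Bandit Learning towards Rationalizability: Benchmarks, Barriers, and Algorithms," arXiv:2111.05486.

Wu, Y. and A. Zeevi (2026): "Oblivious Learning and Collusive Pricing," arXiv:2606.05363.

Xu, Z. and W. Zhao (2024): "Memoryless Algorithmic Collusion: Sure to Fail, Slow to Fall," arXiv:2409.01147.

## APPENDIX A. APPENDIX

Throughout, $\kappa$ is sufficiently small and $h(x)=x(1-x)$. We write $\operatorname{Cov}_t$ and $\operatorname{Var}_t$ for empirical moments over periods $1,\dots,t$, with divisor $t$.

### A.1. *Proof of Theorem 2*

Let $v_{i,t}=X_t+r_i(a_{1,t},\dots,a_{N,t})\in[0,2]$ be firm $i$'s rescaled profit without the shock. Call firm $i$ *good* if, for every $t\le T$:

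- at most $\sqrt{\lambda t}$ of its first $t$ periods are irregular;
- for each tried price $a$, its mean shock in the periods when it charged $a$ is at most $\sigma\sqrt{\lambda/n_{i,t}(a)}$ in absolute value;
- its mean shock over all $t$ periods is at most $\sigma\sqrt{\lambda/t}$ in absolute value.

Prices are chosen before shocks are drawn. The shocks at the first $n$ uses of a price are therefore martingale differences, conditionally Gaussian with variance at most $L\sigma^2$. For a given price and count, the bound fails with probability at most $2e^{-\lambda/(2L)}\le2T^{-2}$, and the same holds for each overall mean.

There are at most $(K+1)T$ such bounds. So a firm fails to be good with probability at most $\kappa^2+2(K+1)/T\le2\kappa^2$. Let $\mathcal G$ be the event that the firms that are not good have total weight at most $\kappa^{3/2}$. Markov's inequality gives $\Pr(\mathcal G)\ge1-2\sqrt\kappa$.

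Define
$$Z_t=\bar X_t+\kappa\ln t,\qquad M_t=\min_{1\le s\le\min(t,T)}Z_s .$$
Then $0\le M_t\le Z_1\le1$, and
$$\bar X_t\ge M_t-4\sqrt\kappa\qquad(t\le T). \tag{4}$$
Call $t\le T$ a *low point* if $Z_t=M_t$.

**LEMMA 1.** *On $\mathcal G$, at every low point $t$,*
$$\operatorname{Var}_t(X)\le\kappa h(\bar X_t)+\kappa^{3/2}+4\sqrt{t_0/t}.$$

PROOF. We first show that every firm's average rescaled profit is at its historical minimum. For $s\le t$, we have $\bar X_s-\bar X_t\ge\kappa\ln(t/s)$. Since $r_i\in[0,\kappa]$, we also have $\bar r_{i,t}-\bar r_{i,s}\le\kappa(1-s/t)\le\kappa\ln(t/s)$. Hence
$$\bar v_{i,s}\ge\bar v_{i,t}\qquad\text{for all }i\text{ and all }1\le s\le t. \tag{5}$$

Fix a good firm $i$. For each price $a$ let
$$W_a=\sum_{s\le t:\ a_{i,s}=a}(v_{i,s}-\bar v_{i,t}),$$
and let $I_a$ be the number of irregular periods up to $t$ in which the firm charged $a$. Every summand is at least $-2$. If $a$ was never charged in a regular period up to $t$, then $W_a\ge-2I_a$.

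Otherwise let $s+1\le t$ be the last such period, and put $n=n_{i,s}(a)\le s$. If $n>0$, regularity and the two shock bounds imply that the mean of $v_i$ over those $n$ periods is at least $\bar v_{i,s}-3(\sigma/g)\sqrt{\lambda/n}$. By (5), these periods contribute at least $-3(\sigma/g)\sqrt{\lambda n}$ to $W_a$. This is also true if $n=0$. At most $1+I_a$ uses of $a$ follow period $s$, so
$$W_a\ge-3(\sigma/g)\sqrt{\lambda\,n_{i,t}(a)}-2-2I_a .$$

Now $\sum_a\sqrt{n_{i,t}(a)}\le\sqrt{Kt}$ and $\sum_aI_a\le\sqrt{\lambda t}$, and at most $\min(K,t)\le\sqrt{Kt}$ prices have been tried. The negative parts of the $W_a$ therefore sum to at most $(3\sigma/g+4)\sqrt{\lambda Kt}\le4\sqrt{t_0t}$. Since $\sum_aW_a=0$, so do the positive parts. As $a\in[0,1]$,
$$\operatorname{Cov}_t(a_i,v_i)=\frac1t\sum_aaW_a\le4\sqrt{t_0/t}.$$

Let $q_i=\bar a_{i,t}$. For $a\in[0,1]$ and $r\in[0,\kappa]$ we have $(q_i-a)r\le\kappa q_i(1-a)$. Averaging over time gives $-\operatorname{Cov}_t(a_i,r_i)\le\kappa h(q_i)$. Since $X=v_i-r_i$, every good firm satisfies
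$$\operatorname{Cov}_t(a_i,X)\le\kappa h(q_i)+4\sqrt{t_0/t}.$$
For any other firm this covariance is at most one. Finally, $\operatorname{Var}_t(X)=\sum_i\omega_i\operatorname{Cov}_t(a_i,X)$, and $\sum_i\omega_ih(q_i)\le h(\bar X_t)$ by concavity. ∎

**LEMMA 2.** *If $t_1/t_0\to\infty$, then on $\mathcal G$ we have $M_t\ge\Psi_t(M_{t_1})-o(1)$ for all $t$. The error is deterministic and does not depend on $t$.*

PROOF. *Step 1: a bound on squared declines.* For $s\ge2$ put $f_s=s(M_{s-1}-M_s)\ge0$, and let $F_t=\sum_{s=2}^tf_s^2$. If $f_s>0$, then $s$ is a low point and
$$f_s\le s(Z_{s-1}-Z_s)\le s(\bar X_{s-1}-\bar X_s)=\bar X_{s-1}-X_s\le1 .$$

Let $t'$ be the last low point not exceeding $t$. The identity
$$t'\operatorname{Var}_{t'}(X)=\sum_{s=2}^{t'}(1-1/s)(X_s-\bar X_{s-1})^2$$
gives $F_t=F_{t'}\le t'\operatorname{Var}_{t'}(X)+\ln t'$. Moreover $M_t=\bar X_{t'}+\kappa\ln t'$ and $h$ is 1-Lipschitz on $[0,1]$, so $h(\bar X_{t'})\le h(M_t)+4\sqrt\kappa$. Lemma 1 and $\ln t\le\sqrt{t_0t}$ now yield, for every $t$,
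$$F_t\le\kappa t\big(h(M_t)+5\sqrt\kappa\big)+5\sqrt{t_0t}. \tag{6}$$

*Step 2: little happens while sampling error matters.* Let $t_2=\max\{t_1,\lceil t_0/\kappa^3\rceil\}$. By the Cauchy–Schwarz inequality and (6),
$$M_t-M_{2t}=\sum_{s=t+1}^{2t}\frac{f_s}s\le\sqrt{F_{2t}/t}\le\sqrt{2\kappa}+3(t_0/t)^{1/4}.$$
It takes $O(\ln(1/\kappa))$ doublings to pass from $t_1$ to $t_2$. Summing over them,
$$M_{t_1}-M_{t_2}=O\big(\sqrt\kappa\ln(1/\kappa)+(t_0/t_1)^{1/4}\big)=o(1).$$
This proves the lemma for $t\le t_2$.

*Step 3: later dates.* Put $\zeta=10\sqrt\kappa$ and $B_s=s(h(M_s)+\zeta)$. By (6), $F_s\le\kappa B_s$ for $s\ge t_2$.

We claim that $B_s$ is nondecreasing. The sequence $sZ_s$ is nondecreasing because $X_s\ge0$. Since $M_s$ equals either $M_{s-1}$ or $Z_s$, it follows that $sM_s$ is nondecreasing. So is $1-M_s$, and the claim follows.

For $t>t_2$, summation by parts gives
$$\sum_{s=t_2+1}^t\frac{f_s^2}{B_s}\le\frac{F_t}{B_t}+\sum_{s=t_2+1}^{t-1}F_s\Big(\frac1{B_s}-\frac1{B_{s+1}}\Big)\le\kappa\Big(1+\ln\frac{B_t}{B_{t_2+1}}\Big)\le\kappa(1+\ln t).$$
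The last step uses $B_t\le t$ and $B_{t_2+1}\ge\zeta\kappa^{-3}\ge1$.

Define $\phi(x)=\int_0^x(h(z)+2\zeta)^{-1/2}dz$. For $s>t_2$ we have $M_{s-1}-M_s\le1/s\le\zeta$. Hence $h(z)+2\zeta\ge h(M_s)+\zeta$ on $[M_s,M_{s-1}]$. By the Cauchy–Schwarz inequality,
$$\phi(M_{t_2})-\phi(M_t)\le\sum_{s=t_2+1}^t\frac{f_s}{\sqrt{B_s}}\,\frac1{\sqrt s}\le\sqrt\kappa\,(1+\ln t).$$

As $\zeta\to0$, the integrand defining $\phi$ converges to $h^{-1/2}$ in $L^1[0,1]$. Thus $\phi(x)\to2\arcsin\sqrt x$ uniformly, and
$$\arcsin\sqrt{M_t}\ge\arcsin\sqrt{M_{t_2}}-\tfrac12\sqrt\kappa\ln t-o(1).$$
Step 2 and the uniform continuity of $\arcsin\sqrt x$ complete the proof. ∎

For $t>T$ we have $\Psi_t\equiv0$, and there is nothing to prove. Part (1) of the theorem follows from Lemma 2, inequality (4), and $M_{t_1}\ge\min_{t\le t_1}\bar X_t$. Part (2) follows in the same way from the next lemma, which uses a standard change of measure.

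**LEMMA 3.** *Under the assumptions of part (2), there are dates $t_1$ with $t_1/t_0\to\infty$ such that $\max_{t\le\min(t_1,T)}|\bar X_t-\mu|\to0$ in probability.*

PROOF. Put
$$t_*=\frac{\sigma^2}{g^2(\kappa^2+1/N)},\qquad t_1=\lceil\sqrt{t_0t_*}\,\rceil .$$
Condition (3) says that $t_0/t_*\to0$. Hence $t_1/t_0\to\infty$ and $t_1/t_*\to0$. Below, $C$ denotes constants depending only on $L$.

Fix firms $i\ne j$. Consider an auxiliary market with the same algorithms, in which $a_i$ and $a_j$ are replaced by fixed grid points in every profit function, including those of $i$ and $j$. In that market no observation depends on the permutations of firms $i$ and $j$. The arm numbers they choose are therefore independent of those permutations. So $a_{i,t}$ and $a_{j,t}$ are independent and uniform on $A_i$ and $A_j$.

By (M1), the replacement changes each other firm's expected profit by at most $2Lg/N$. It changes those of $i$ and $j$ by at most $Lg(2L/N+\kappa)$. The vector of changes thus has squared norm at most $Cg^2(\kappa^2+1/N)$.

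By (M2) and the chain rule, the Kullback–Leibler divergence between the two markets' histories through period $t$, including permutations and random draws, is at most $Ct/t_*$. Pinsker's inequality gives, in the true market,
$$E\big[(a_{i,t}-\mu_i)(a_{j,t}-\mu_j)\big]\le C\sqrt{t/t_*}.$$
Since $\sum_i\omega_i^2\le L/N$, we obtain $E(X_t-\mu)^2\le L/N+C\sqrt{t/t_*}$.

Jensen's inequality gives $(\bar X_t-\mu)^2\le\sum_{s\le t}(X_s-\mu)^2/s$. Therefore
$$E\max_{t\le\min(t_1,T)}(\bar X_t-\mu)^2\le\frac{L(1+\ln T)}N+C\sqrt{t_1/t_*}.$$
Both terms tend to zero, because $1/N\le\kappa$ and $\ln T=4/\sqrt\kappa$. ∎

This completes the proof of Theorem 2. ∎

### A.2. *Proof of Theorem 1*

*The market.* Write $p_i=p^*+wa_i$, $\omega_i=1/N$ and $g=\gamma p^*wN/(N-1)$. Using $\alpha=(2\beta-\gamma)p^*$,
$$u_i=\beta(p^*)^2+gX-\frac gNa_i+w^2a_i(\gamma X_{-i}-\beta a_i). \tag{7}$$
The last term lies between $-\beta w^2$ and $\gamma^2w^2/(4\beta)$. The last two terms together therefore range over an interval of length at most $g\kappa$, with $\kappa$ as in (1). One rival's price changes $u_i$ by at most $(1+w/p^*)g/N$. So (M1) and (M2) hold with $L=2$ for small $w$, and $\mu=1/2$.

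*The algorithms.* Standard algorithms treat prices symmetrically, so randomly relabeling their arms leaves the law of play unchanged. We may thus regard them as anonymous. We check that they are trusting with $\lambda=O(\ln T)$. The first $K$ periods are regular. For later periods, drop the firm subscript and note that $\bar y_t$ is the average of the $\bar y_t(b)$ with weights $n_t(b)/t$.

An index rule chooses a price whose index is at least $\max_b\bar y_t(b)\ge\bar y_t$. Every period up to $T$ is regular if $\sigma^2\lambda\ge c\ln T$.

For Thompson sampling, with probability at least $1-2K/T$ all normal draws up to $T$ are at most $2\sqrt{\ln T}$ in absolute value. Put $z=2\sqrt{c\ln T}$. The chosen price $a$ has a sampled value at least the weighted average of all sampled values, so
$$\bar y_t(a)+\frac z{\sqrt{n_t(a)}}\ge\bar y_t-\frac zt\sum_b\sqrt{n_t(b)}\ge\bar y_t-z\sqrt{\frac K{n_t(a)}} .$$
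Every period up to $T$ is then regular if $\sigma^2\lambda\ge(1+\sqrt K)^2z^2$.

For $\varepsilon$-greedy, only exploration periods can be irregular. By Hoeffding's inequality, with probability at least $1-1/T$ there are at most $2c\sqrt t+\sqrt{t\ln T}$ of them by date $t$, for every $t\le T$.

Thus $\lambda=O(\kappa^{-1/2})$ suffices for all three rules. The left side of (3) is $O(\sqrt\kappa)$, so Theorem 2(2) applies. It remains to note that $\Psi_t(1/2)=(1-\sin(\sqrt\kappa\ln t))/2$ when $\sqrt\kappa\ln t\le\pi/2$. ∎

### A.3. *Proof of Theorem 3*

Let $\Delta\to0$, $N=\lceil\Delta^{-2}\rceil$, $A_i=\{0,1\}$ and $u_i=X_{-i}-\Delta a_i$, with independent standard normal shocks. By (2), we may take $\kappa=\Delta+1/N\sim\Delta$. Put $m=\lceil(13C_0)^2\Delta^{-2}\ln T\rceil$, where the absolute constant $C_0$ is chosen below.

*A schedule.* Set $x_t=1/2$ for $t\le m$. For $t\ge m$, set $x_{t+1}=\bar x_t-d_t$, where $d_t\in(0,\bar x_t)$ solves
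$$(1-\Delta)\frac t{t+1}d_t^2=\Delta\,h(\bar x_t-d_t). \tag{8}$$
A solution exists by the intermediate value theorem, and $d_t=O(\sqrt\Delta)$.

Let $\delta=(1-\sin\theta)/4$. While $\bar x_t\ge\delta$, equation (8) gives $d_t=(1+o(1))\sqrt{\kappa h(\bar x_t)}$ uniformly. Since $\bar x_{t+1}=\bar x_t-d_t/(t+1)$, the quantity $2\arcsin\sqrt{\bar x_t}$ falls by $(1+o(1))\sqrt\kappa/(t+1)$ in each step. As $\sqrt\kappa\ln m\to0$, we have, uniformly for $t\le e^{\theta/\sqrt\kappa}$,
$$\bar x_t=\Psi_t(1/2)+o(1),\qquad\delta\le\bar x_t\le1/2. \tag{9}$$

Next define
$$D_t=\sum_{s\le t}x_s(x_s-\Delta)-(1-\Delta)t\bar x_t^2 .$$
For $t\ge m$, the increment $D_{t+1}-D_t$ is the left side of (8) minus the right side, and so vanishes. Hence $D_t=-\Delta\min(t,m)/4$.

*The algorithm.* Each firm randomizes equally between its arms for $m$ periods. It then designates the arm with the lower sample mean as "high," and chooses that arm with probability $x_t$ in period $t$. After date $e^{\theta/\sqrt\kappa}$ it chooses an arm with the highest sample mean, which is always regular. The rule uses only arm numbers, so we can take the firms to be anonymous.

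*Its behavior.* Consider first the ideal process in which every firm independently charges $a=1$ with probability $x_t$. For each firm, the sums
$$\sum_{s\le t}a_{i,s},\qquad\sum_{s\le t}a_{i,s}y_{i,s},\qquad\sum_{s\le t}y_{i,s}$$
have independent, uniformly sub-Gaussian terms. Their means are $t\bar x_t$, $\sum_{s\le t}x_s(x_s-\Delta)$ and $(1-\Delta)t\bar x_t$.

For a suitable $C_0$, outside an event of probability at most $6N/T\le\kappa^2$, all these sums are within $C_0\sqrt{t\ln T}$ of their means for all firms and all $t\le T$. In that case
$$\Big|\,n_{i,t}(1)\big(\bar y_{i,t}(1)-\bar y_{i,t}\big)-D_t\Big|\le3C_0\sqrt{t\ln T}. \tag{10}$$

Our choice of $m$ gives $D_m<-3C_0\sqrt{m\ln T}$, so every firm designates the high price correctly. On this event the actual process can therefore be coupled to equal the ideal one through date $e^{\theta/\sqrt\kappa}$.

We also have $|D_t|\le\Delta\sqrt{mt}/4\le4C_0\sqrt{t\ln T}$. The quantities $n_{i,t}(a)(\bar y_{i,t}(a)-\bar y_{i,t})$ for $a=0,1$ sum to zero. By (10), each is at most $7C_0\sqrt{t\ln T}$ in absolute value.

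For $(2C_0/\delta)^2\ln T\le t\le e^{\theta/\sqrt\kappa}$, both counts are at least $\delta t/2$ by (9). Period $t+1$ is then regular if $\lambda$ is a sufficiently large constant multiple of $\ln T$. With such a $\lambda$, at most $\min(t,\lambda)\le\sqrt{\lambda t}$ of the first $t$ periods are irregular. So every firm is trusting, and (3) holds.

Finally, in the ideal process,
$$E\max_{t\le T}(\bar X_t-\bar x_t)^2\le\sum_{s\le T}\frac{E(X_s-x_s)^2}{s}\le\frac{1+\ln T}N\to0 .$$
Together with (9) and the coupling, this proves the theorem. ∎
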